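# A Convergent Deformation Algorithm With An Optimal Order Of Evaluations For Lipschitz Stationary Point Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a deterministic algorithm for the stationary point problem of a continuous function $f$ on a compact convex set $K$ in $R^n$, $n\ge2$. Without any regularity assumption it generates an unbounded path of approximate stationary points in $K\times[0,\infty)$. If a bound for the modulus of continuity of $f$ is supplied, the projection of the path on $K$ has finite variation of order $n-1$ and converges to a point in an essential component of the set of stationary points. If a Lipschitz constant is known, accuracy $\varepsilon$ is moreover reached after $O(\varepsilon^{-(n-1)})$ evaluations of $f$, the optimal worst case order for fixed $n$. We also prove lower bounds for deterministic algorithms which use only function values, when $K$ has interior points. The order $n-1$ of the variation cannot be lowered. Convergence for all smooth $f$ is impossible if the path consists of stationary points of piecewise linear interpolants, or if it has a prescribed accuracy at each level and never descends. With a known Lipschitz constant a path which never descends can be generated with $O(\varepsilon^{-n})$ evaluations, and the exponent $n$ is best possible.

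## 1. Introduction

Let $K$ be a nonempty compact convex set in $R^n$, $n\ge2$, and let $f:K\to R^n$ be continuous. A point $x\in K$ is a stationary point of $f$ when

$$(z-x)\cdot f(x)\le0\quad\text{for all}\quad z\in K.\tag{1.1}$$

Eaves [7] and Eaves and Saigal [8] computed fixed points by following one path through triangulations of decreasing mesh. Dai and Yamamoto [6] combined this idea with the algorithm of Talman and Yamamoto [16] to solve (1.1) on a simple polytope. Their main result [6, Theorem 3.1.3] assumes that zero is a regular value of a piecewise linear system. It provides an unbounded path which contains, for each level $t>0$, a stationary point of a piecewise linear interpolant of $f$. The error of this point is at most the oscillation of $f$ on a simplex [6, Lemma 3.1.4], so cluster points are stationary. The theorem does not say whether the path converges, whether its cluster points survive a perturbation of $f$, or how many evaluations are needed. The path may also descend to lower levels, which is the difficulty addressed in [6, Section 4].

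Several of these questions have been studied separately. Saigal [14] obtained fast convergence at nonsingular zeros of smooth maps. Sun [15] reports linear convergence for a smoothed problem, up to a prescribed precision if the solution is singular. Attias et al. [1] bound the cost for randomly perturbed maps. For Lipschitz maps of a cube, Chen and Deng [5], improving on Hirsch, Papadimitriou and Vavasis [9], showed that the deterministic worst case cost of one $\varepsilon$-approximate fixed point has order $\varepsilon^{-(n-1)}$. This result does not relate the points found for different $\varepsilon$. Brattka, Le Roux, Miller and Pauly [2, Section 4] enclose a component of the fixed point set in nested cubical complexes, in a model which supplies a modulus of continuity. A convergent sequence can be extracted from such complexes, and Butz [4] solved equations by searching along a space filling curve. Thus convergence by exhaustive search is known, but such a search may inspect $\varepsilon^{-n}$ cubes.

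In Section 3 we show that convergence and stability can be had at the cost of a single approximate solution. For every continuous $f$ and every compact convex $K$ our algorithm generates an unbounded path of approximate stationary points, and it reaches mesh $2^{-k}$ after $O(2^{k(n-1)})$ evaluations. Suppose that its tolerances eventually bound the oscillation of $f$. Then the path converges in $K$, its limit lies in an essential component in the sense of Kinoshita [12], and its variation of order $n-1$ is finite. We use bisection by degree [5,9,11], nested complexes [2] and Hilbert curves [3,4]. The new point is the way they are coupled. The algorithm stays on a cutting wall as long as the wall may contain a solution, it moves along the wall in one direction only, and it examines components on a grid coarse enough not to affect the cost.

The algorithm does not use complementary pivoting, and it evaluates $f$ also away from the path. We count evaluations of $f$ only. The points of the path satisfy an error bound like that of [6], but they need not be stationary points of an interpolant, and the path may descend. The last two features are necessary. For deterministic algorithms on a set with interior points, Section 4 shows that forbidding descents raises the exponent of the cost for Lipschitz functions from $n-1$ to $n$. In the same setting Section 5 shows that neither exact interpolation nor the absence of descents is compatible with convergence for all smooth $f$, and that the order of the variation is optimal.

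## 2. Preliminaries

This section turns (1.1) into an equation and explains how finitely many values of $f$ determine the index of a region.

Let $v\in K$ be the starting point. By translation and scaling we assume that $v=0$, $\operatorname{diam}K\le1$ and $\|f\|\le1$, the norm being Euclidean. If no bound for $f$ is known, one may use $f/\max\{1,\|f\|\}$, which has the same stationary points and no larger oscillation. The letter $C$ stands for absolute constants.

Let $N(x)$ be the normal cone of $K$ at $x$. As in [6], we measure accuracy by

$$\operatorname{err}(x)=\operatorname{dist}(f(x),N(x)).$$

Let $p$ be the nearest point projection on $K$, which we assume to be available. Up to signs,

$$g(z)=f(p(z))+p(z)-z,\qquad z\in R^n,$$

is the normal map [13]. Since $z-p(z)\in N(p(z))$,

$$\operatorname{err}(p(z))\le\|g(z)\|.\tag{2.1}$$

Moreover $p$ is a homeomorphism of $g^{-1}(0)$ onto the set of stationary points, with inverse $x\mapsto x+f(x)$. Put

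$$\gamma_k=2^{-k}+\sup\{\,\|f(x)-f(y)\|\mid x,y\in K,\ \|x-y\|\le2^{-k}\,\}.$$

Then $\gamma_k$ decreases to zero. Both $p$ and $z\mapsto z-p(z)$ are nonexpansive. Dividing a segment into $i$ equal parts, we obtain for each positive integer $i$

$$\|z-w\|\le i\,2^{-k}\quad\text{implies}\quad\|g(z)-g(w)\|\le i\gamma_k.\tag{2.2}$$

DEFINITION 2.1. A connected component $Y$ of the set of stationary points is essential if, for each neighborhood $U$ of $Y$, every continuous function sufficiently close to $f$ in the uniform norm has a stationary point in $U$.

DEFINITION 2.2. For $q\ge1$ the variation of order $q$ of a curve or sequence $x(\cdot)$ is

$$\operatorname{Var}_q(x)=\sup_{s_0<\cdots<s_m}\Big(\sum_{i=1}^m\|x(s_i)-x(s_{i-1})\|^q\Big)^{1/q}.$$

Finite variation implies the Cauchy property. By Minkowski's inequality the variation is subadditive under concatenation. A polygon has the same variation as its sequence of vertices. Indeed, once the edges containing the division points are fixed, the sum is a convex function of their positions, and it is maximal when all of them are vertices.

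A *cube of level* $k\ge0$ is a closed cube of the grid $(2^{-k}/\sqrt n)Z^n$, so its diameter is $2^{-k}$. A facet of such a cube is a *tile of level* $k$. Cubes and tiles are called cells. Let $\Omega$ be the union of the cubes of level 0 which meet the ball $\|z\|\le3$. Then $\|z\|\le4$ on $\Omega$ and $\|z\|>3$ on $\partial\Omega$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so $\Omega$ consists of at most $17^n$ cubes.

The algorithm is given positive tolerances $\eta_0\ge\eta_1\ge\cdots$ tending to zero. To *test* a cell of level $k$ is to evaluate $g$ at its center $c$, and to *reject* the cell if $\|g(c)\|>2\eta_k$. By (2.2),

$$\|g\|\le2\eta_k+\gamma_k\quad\text{on a tested cell which is not rejected.}\tag{2.3}$$

A rejection at level $k$ is *sound* if $\gamma_k\le\eta_k$. In that case (2.2) gives

$$g(z)\cdot g(c)>0\quad\text{whenever}\quad\|z-c\|\le2^{1-k}.\tag{2.4}$$

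DEFINITION 2.3. A region is a finite union of cubes in $\Omega$. A region $X$ is fenced if each point of $\partial X$ lies in $\partial\Omega$ or in a rejected cell. If $g\ne0$ on $\partial X$, the index $\operatorname{ind}X$ is the Brouwer degree $\deg(-g,\operatorname{int}X,0)$.

We have $-g(z)=z-y$ with $\|y\|\le2$. Hence $-g(z)\cdot z>0$ on $\partial\Omega$, and $\operatorname{ind}\Omega=1$.

LEMMA 2.1. Suppose that all rejections are sound and that $X$ is fenced. Then $g\neq0$ on $\partial X$, and $\operatorname{ind}X$ can be computed without further evaluations.

Proof. Take a level at least as high as those of all cells involved, and triangulate its grid by the Freudenthal triangulation. Label a vertex $w\in\partial X$ by $-w$ if $w\in\partial\Omega$, and otherwise by $g(c)$, where $c$ is the center of a rejected cell containing $w$. Label the other vertices by 0. Let $\hat g$ be the piecewise linear extension of the labels.

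Let $z$ lie in a simplex of $\partial X$ with vertex $w$. If $w\in\partial\Omega$, then $\|z-w\|\le1$ gives $g(z)\cdot(-w)\ge\|w\|(\|w\|-3)>0$. Otherwise (2.4) applies to $z$ and $c$. Thus $g\cdot\hat g>0$ on $\partial X$, and $-g$ has the same degree as the known piecewise linear map $-\hat g$. □

In the algorithms, "index" means the number computed by this procedure. If some rejection is not sound, this number may be wrong or undefined.

To *prune* a fenced region $X$ at level $l$, we test all cubes of level $l$ in $\Omega$, remove the rejected ones from $X$ and take the closure. We then replace $X$ by a connected component of the result which has positive index. All the components are fenced regions. If the rejections are sound, no zero of $g$ is removed, so the indices of the components add up to $\operatorname{ind}X$. Pruning is then possible whenever $\operatorname{ind}X>0$. By (2.3), $\|g\|\le2\eta_l+\gamma_l$ on the new region.

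LEMMA 2.2. Let $X_l$ be a decreasing sequence of connected regions with $g\ne0$ on $\partial X_l$, $\operatorname{ind}X_l>0$ and $\max_{X_l}\|g\|\to0$. Then $p(\bigcap_lX_l)$ is an essential component.

Proof. The set $Y=\bigcap_lX_l$ is nonempty, compact and connected, and $g=0$ on $Y$. The component of $g^{-1}(0)$ containing $Y$ meets no $\partial X_l$. Hence it lies in every $X_l$ and equals $Y$. Given a neighborhood $U$ of $p(Y)$, choose $l$ with $p(X_l)\subseteq U$. A perturbation of $f$ smaller than $\min_{\partial X_l}\|g\|$ leaves $\operatorname{ind}X_l$ unchanged. The perturbed map $g$ then has a zero in $X_l$, which yields a stationary point in $U$. □

## 3. A Convergent Deformation Algorithm

We first compute an approximate zero $z_k$ of $g$ for each level $k$. We then join these points by a path and prove the main theorem.

### 3.1. Steps of the Algorithm

A *block* is either $\Omega$, to which we assign level $-1$, or a cube in $\Omega$. The *children* of a block $Q$ of level $j$ are the cubes of level $j+1$ in $Q$. Its *wall* $W(Q)$ is the union of the facets of its children. There are at most $2n17^n$ such facets. For any strictly decreasing chain of blocks of level less than $k$, the number of tiles of level $k$ in their walls is therefore at most

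$$2n17^n\sum_{j\ge-1}2^{(k-j-1)(n-1)}\le4n17^n\,2^{k(n-1)}.\tag{3.1.1}$$

We number the facets of each wall and fix a Hilbert curve $H$ on each facet $F$ (see [3]). This is a continuous map of $[0,1]$ onto $F$ which, for every $i$, maps the $2^{i(n-1)}$ equal subintervals onto the $2^{i(n-1)}$ equal subcubes. For $n=2$ it is affine. Two parameters at distance at most $2^{-i(n-1)}$ have images in intersecting subcubes, whence

$$\|H(\tau)-H(\tau')\|\le4\operatorname{diam}F\;|\tau-\tau'|^{1/(n-1)}.\tag{3.1.2}$$

The tiles of a given level in $W(Q)$ are ordered first by facet and then by parameter. The *initial point* of a tile is the image of the left end of its interval.

The next lemma is the known bisection method [5,9,11]. We need it only when the tolerances turn out to be too small.

LEMMA 3.1.1. For every continuous $f$, a point $z\in\Omega$ with $\|g(z)\|\le\gamma_k$ can be found with $C^n2^{k(n-1)}$ evaluations.

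Proof. Let $g_k$ interpolate $g$ on the Freudenthal triangulation of level $k$. Then $\|g_k-g\|\le\gamma_k$. Also $-g_k(z)=z-y$ with $\|y\|\le2$, so $-g_k$ has degree 1 on $\Omega$. Starting from $Q=\Omega$, evaluate $g$ at the vertices in $W(Q)$. If $g_k$ has a zero on $W(Q)$, return it. Otherwise these values determine the degrees on the children, and we pass to a child of positive degree. If a cube of level $k$ is reached, $g_k$ is known on it and has a zero there. The count follows from (3.1.1), each tile having $2^{n-1}$ vertices. □

The algorithm works in stages $k=0,1,\ldots$, which are grouped into *runs*. It keeps a block $Q$ and a fenced region $X\subseteq Q$ of positive index. A run begins at some stage $k_0$ with $X=Q=\Omega$ and with no rejected cells. The first run has $k_0=0$. Stage $k$ is as follows.

**Step 1.** If $k$ is even and $k/2\ge k_0$, prune $X$ at level $k/2$. If pruning fails because no component has positive index, go to Step 4.

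**Step 2.** Test all tiles of level $k$ in $W(Q)$. Call such a tile *available* if it meets $X$ and is not contained in a rejected tile. If there is one, let $z_k$ be the initial point of the first available tile and end the stage.

**Step 3.** Otherwise put $X(Q')=\operatorname{cl}(X\cap\operatorname{int}Q')$ for each child $Q'$ of $Q$. If the children have level $k$, or no $X(Q')$ has positive index, go to Step 4. If not, replace $(X,Q)$ by a pair $(X(Q'),Q')$ of positive index and return to Step 2.

**Step 4.** Find $z_k$ by Lemma 3.1.1, end the stage, and begin a new run at stage $k+1$.

During stage $k$ the block $Q$ has level less than $k$, and $X$ is a union of cubes of level $k$. In Step 3 the set $X\cap W(Q)$ is covered by rejected tiles. Since $\partial X(Q')\subseteq\partial X\cup(X\cap W(Q))$, the regions $X(Q')$ are fenced. Each stage is finite, and by (2.3) and Lemma 3.1.1

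$$\|g(z_k)\|\le2\eta_k+\gamma_k.\tag{3.1.3}$$

LEMMA 3.1.2. If $\gamma_k\le\eta_k$ for all $k\ge k_0$, a run which begins at stage $k_0$ never enters Step 4.

Proof. All cells tested in the run have level at least $k_0$, so all rejections are sound and all indices are correct. Hence pruning never fails. In Step 3 the indices of the $X(Q')$ add up to $\operatorname{ind}X>0$, so some $X(Q')$ has positive index and contains a zero $z$ of $g$.

Suppose that this $Q'$ has level $k$. Then $X(Q')=Q'$. A facet of $Q'$ is thus a tile which meets $X$ but is not available. It lies in a rejected tile of some level $l\le k$, with center $c$ say. Then $\|z-c\|\le2^{-k}+2^{-l}\le2^{1-l}$, contrary to (2.4). □

### 3.2. Convergence of the Path

By a path we mean a continuous curve, which may meet itself. Let $j_k$ be the largest integer $j\le k$ with $\|z_{k+1}-z_k\|\le2^{3-j}$. Since $\operatorname{diam}\Omega\le8$, we have $j_k\ge0$. Consider the polygon which goes from $(0,0)$ to $(z_0,0)$ and then, for $k=0,1,\ldots$, through

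$$(z_k,k),\quad(z_k,j_k),\quad(z_{k+1},j_k),\quad(z_{k+1},k+1).$$

Let $S=(x(s),t(s))_{s\ge0}$ be its image under $(z,t)\mapsto(p(z),t)$. When $K$ is a polytope, $p$ is piecewise linear, and so is $S$.

ASSUMPTION. There is an integer $\kappa\ge0$ such that $\gamma_k\le\eta_k$ for all $k\ge\kappa$.

The algorithm does not need to know $\kappa$.

THEOREM 3.2.1. For every continuous $f$, normalized as in Section 2, the following hold.

(1) The path $S$ starts at $(v,0)$ and meets every level $t\ge0$. Each of its points $(x,t)$ satisfies
$$\operatorname{err}(x)\le2\eta_{\lfloor t\rfloor}+5\gamma_{\lfloor t\rfloor}.$$

(2) The part of $S$ up to its first arrival at level $k$ is generated with at most $C^n2^{k(n-1)}$ evaluations of $f$.

Under the Assumption the following hold as well.

(3) $\operatorname{Var}_{n-1}(x)\le C^n(\kappa+1)$.

(4) As $s\to\infty$, $t(s)$ tends to infinity and $x(s)$ converges to a stationary point which lies in an essential component.

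Proof. (1). On the vertical edges the bound follows from (2.1), (3.1.3) and the monotonicity of $\eta_k$ and $\gamma_k$. A point of a horizontal edge at level $j$ is within $4\cdot2^{-j}$ of some $z_k$ with $k\ge j$. By (2.2) this adds at most $4\gamma_j$.

(2). Step 1 of stage $k$ uses at most $17^n2^{nk/2}\le17^n2^{k(n-1)}$ evaluations. The blocks treated in Step 2 form a strictly decreasing chain, so (3.1.1) applies. Step 4 is covered by Lemma 3.1.1. Summing over the stages gives a geometric series.

(3). By Lemma 3.1.2 there are at most $\kappa+1$ runs. Consider one of them, and suppose that $z_k$ and $z_{k+1}$ are chosen in Step 2 for the same block $Q$. The region $X$ only shrinks and rejections only accumulate. Hence a tile available at stage $k+1$ lies in a tile which was available at stage $k$. It follows that the number of the chosen facet does not decrease. While this number stays the same, the Hilbert parameter of $z_k$ does not decrease either.

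Divide the points chosen in Step 2 during the run into consecutive groups with the same block and facet. Within a group the increments of the parameter add up to at most 1. By (3.1.2) the group has variation of order $n-1$ at most $4\operatorname{diam}Q$. The jump to the next group has length at most $\operatorname{diam}Q$, because later blocks lie in $Q$. Each block gives at most $2n17^n$ groups, and the diameters of the blocks of a run add up to at most $8+2$. The variation of these points is therefore at most $100n17^n$.

The initial segment adds at most 4, and each use of Step 4 adds two jumps of length at most 8. This bounds the variation of the polygon $0,z_0,z_1,\ldots$ by $C^n(\kappa+1)$. The projection $p$ does not increase it.

(4). By the proof of (3), $z_k$ converges to some $z^*$. Hence $j_k\to\infty$, $t(s)\to\infty$ and $x(s)\to p(z^*)$. In the last run let $X_l$ be the region just after pruning at level $l$. These regions satisfy the hypotheses of Lemma 2.2. For $k\ge2l$ the point $z_k$ lies in a tile of level $k$ which meets $X_l$. Thus $z^*\in\bigcap_lX_l$, and Lemma 2.2 applies. □

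With $\eta_k=1/(k+1)$ the Assumption holds for every Hölder continuous $f$. Convergence therefore needs no knowledge of the exponent or the constant. A known Lipschitz constant gives more.

COROLLARY 3.2.2. Let $f$ have Lipschitz constant $L$ and take $\eta_k=(L+1)2^{-k}$. Then (1) to (4) hold with $\kappa=0$, and $\operatorname{err}(x)\le14(L+1)2^{-t}$ on $S$. For $0<\varepsilon\le1$, accuracy $\varepsilon$ is reached after at most $C^n((L+1)/\varepsilon)^{n-1}$ evaluations.

Proof. We have $\gamma_k\le\eta_k$ for all $k$. Apply the theorem with $k=\lceil\log_2(7(L+1)/\varepsilon)\rceil$. □

The order in $\varepsilon$ is optimal. For fixed $n\ge2$ and a sufficiently large fixed Lipschitz constant, a deterministic algorithm needs in the worst case at least a constant times $\varepsilon^{-(n-1)}$ values of a self-map $T$ of a cube to find $x$ with $\|T(x)-x\|\le\varepsilon$ [5]. For $f(x)=T(x)-x$ we have $f(x)\cdot y\le0$ for all $y\in N(x)$, so $\operatorname{err}(x)=\|T(x)-x\|$.

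## 4. Paths Which Do Not Descend

The path of Section 3, like that of [6], may give up accuracy it has already attained. We now determine the cost of preventing this.

From here on an algorithm is a deterministic procedure which learns about $f$ only through exact values at adaptively chosen points of $K$. Its other computations are unrestricted. Each output is made after finitely many evaluations and is never revised. The algorithm generates a *nondescending path* $(x(t),t)$ if it outputs in turn the restrictions to $[0,1],[1,2],\ldots$ of a continuous map $x:[0,\infty)\to K$.

The upper bound is a direct adaptation of the nested complexes of [2].

THEOREM 4.1. Suppose that $\gamma_k\le\eta_k$ for all $k$. Then a nondescending path with $\operatorname{err}(x(t))\le3\eta_{\lfloor t\rfloor}$ can be generated so that its part over $[0,k]$ costs at most $2\cdot17^n2^{nk}$ evaluations. All cluster points of $x(t)$ lie in one essential component.

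Proof. Starting from $\Omega$, prune at the levels $0,1,\ldots$ to obtain $X_0\supseteq X_1\supseteq\cdots$. Choose $z_k\in X_k$. For $t\in[k,k+1]$ let $z(t)$ run along a polygon from $z_k$ to $z_{k+1}$ in the connected region $X_k$, and put $x(t)=p(z(t))$. The assertions follow from (2.1), (2.3) and Lemma 2.2. □

For the lower bounds we use the disc theorem [10, Chapter 8, Section 3]. For $n\ge2$, two orientation preserving smooth embeddings of a finite disjoint union of closed $n$-balls into a connected open set of $R^n$ differ by a diffeomorphism with compact support in that set. In particular, such a diffeomorphism can carry any point of the set to any other. The idea of hiding a solution at the end of a long thread comes from [9].

THEOREM 4.2. Let $K$ have interior points, let $0\le\alpha<n$ and $A>0$. No algorithm generates, for every $f$ with $\|f\|\le1$ and Lipschitz constant 1, a nondescending path with $\operatorname{err}(x(t))\le A2^{-t}$ whose part over $[0,k]$ costs at most $A2^{\alpha k}$ evaluations for every $k$.

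Proof. Suppose that there is such an algorithm. We translate and rescale $K$ so that it contains $[-2,2]^n$. Rescaling the values and enlarging $A$, we may assume that the algorithm handles all functions whose norm and Lipschitz constant are at most a number $\Lambda$, to be fixed below. Write $x=(x',x_n)$ with $x'\in R^{n-1}$.

*A self-similar thread.* Let $D=[-\frac12,\frac12]^n$. Choose an integer $m\ge2$ so large that $\operatorname{int}D$ contains $M\ge2m^\alpha$ disjoint cubes $D_i=c_i+D/m$. Choose disjoint nondegenerate closed intervals $I_i\subset(-\frac12,\frac12)$ and put

$$B_i=[-\tfrac1{2m},\tfrac1{2m}]^{n-1}\times I_i.$$

Apply the disc theorem to slightly larger smooth convex neighborhoods of the $D_i$. It gives a diffeomorphism $\psi$, supported in $\operatorname{int}D$, which maps each $D_i$ affinely onto $B_i$, with $\psi(x)'=(x-c_i)'$ and with $\psi(x)_n$ an increasing function of $x_n$ on $D_i$. Define $h_0(x)=x'$ and

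$$h_{j+1}(x)=\begin{cases}h_j(m(x-c_i))/m&\text{if }x\in D_i,\\ \psi(x)'&\text{if }x\notin\bigcup_iD_i.\end{cases}$$

Each $h_j$ equals $x'$ outside $\operatorname{int}D$, so the two formulas agree on $\partial D_i$. The $h_j$ have a common Lipschitz constant, and their successive differences shrink by the factor $m$. They therefore converge to a Lipschitz map $h:R^n\to R^{n-1}$ which satisfies the same recursion.

Iterating the maps $x\mapsto c_i+x/m$, we obtain from $D$ a family of $M^j$ disjoint cubes of side $m^{-j}$, which we call generation $j$. A curve *crosses* a cube if some subcurve runs inside the cube from its bottom facet to its top facet. We claim:

$(*)$ A curve which crosses a cube of generation $j$, and on which $\|h\|\le m^{-j-1}/2$, crosses every cube of generation $j+1$ inside that cube.

By self-similarity we may take $j=0$. There is a subcurve on which $\psi(x)_n$ runs through $I_i$ from its lower to its upper end without leaving it. This subcurve avoids all $D_l$ with $l\neq i$. At a point of it outside $D_i$ we would have $\|\psi(x)'\|=\|h(x)\|\le1/(2m)$. This gives $\psi(x)\in B_i$ and hence $x\in D_i$. So the subcurve lies in $D_i$, which proves $(*)$.

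*Two functions with the same initial answers.* Let

$$f_0(x)=\big(-h(x),\ \max\{-1,\min\{1,x_n\}\}-x_n\big).$$

Let $\Lambda$ exceed by 3 both its norm on $K$ and its Lipschitz constant. For $x\in\partial K$ we have $-f_0(x)\cdot x\ge2$, while $y\cdot x\ge0$ for $y\in N(x)$. Hence there is $\beta\in(0,1)$ such that every function within $\beta$ of $f_0$ has error at least $\beta$ on $\partial K$.

Let $t_j$ be the least integer with $A2^{-t_j}\le m^{-j-1}/4$, and put $N_j=A2^{\alpha t_{j+1}}$. Then $N_j=O(m^{\alpha j})$. Fix $J$ so large that $t_J\ge1$, $m^{-J}<\beta$ and

$$\sum_{j\ge J}2\cdot4^nN_j/M^j<1.\tag{4.1}$$

A tent with center $u$, radius $r$ and slope $b$ is the function $b\max\{0,r-\|x-u\|\}$. Run the algorithm until it has output the path over $[0,t_J]$, answering from a current function which is initially $f_0$. If the $i$-th requested point is a zero of the current function, first add to the first component a tent centered at that point. We give the tent slope $2^{-i}$ and a radius at most $m^{-J-1}/4$, so small that earlier answers are unchanged.

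Let $f_1$ be the resulting function and $E$ the set of requested points. Then $f_1\ne0$ on $E$ and $\|f_1-f_0\|\le m^{-J-1}/4$. Obtain $f_+$ and $f_-$ by adding

$$\pm\tfrac\beta2\min\{1,\operatorname{dist}(x,E)\}$$

to the last component of $f_1$. All zeros of $f_+$ have $x_n>1$, and all zeros of $f_-$ have $x_n<-1$.

Both functions agree with the answers given, so their paths $x_+$ and $x_-$ coincide on $[0,t_J]$. For $t\ge t_J$ the paths lie in $\operatorname{int}K$, where the error is the norm of the function. Their cluster points are therefore zeros. For some $T>t_J$ the last coordinate of $x_+(T)$ exceeds $\frac12$ and that of $x_-(T)$ is less than $-\frac12$.

Let $\xi$ be the curve which follows $x_-$ backward from time $T$ to $t_J$ and then $x_+$ forward to time $T$. On $\xi$ we have $\|h\|\le m^{-J-1}/2$. Since $h(x)=x'$ outside $D$, the curve crosses $D$. By $(*)$ it crosses every cube of generation $J$.

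*A chain of cubes which cannot be crossed.* For $j\ge J$, mark a cube of generation $j$ if it is within $m^{-j}$ of a point evaluated, for $f_+$ or $f_-$, before the path over $[0,t_{j+1}]$ is output. By volume, one point marks at most $4^n$ cubes of this generation. Take $j^*$ with $t_{j^*}>T$. By (4.1) the proportions of marked cubes add up to less than 1. Hence there is a chain $D^J\supset\cdots\supset D^{j^*}$ of unmarked cubes, one from each generation.

The cube $D^j$ contains no point $x_\pm(t)$ with $t_j\le t\le t_{j+1}$. Otherwise add to one component of $f_\pm$ a tent of slope 1 and radius $m^{-j}$ centered at that point. The algorithm receives the same answers until it outputs that point. But the error there is now at least $m^{-j}-m^{-j-1}/4>A2^{-t}$, which is impossible.

The unmarked cube $D^J$ meets the support of none of the tents in $f_1$. Thus the first $n-1$ components of $f_\pm$ equal $-h$ on it. Suppose that a subcurve of $\xi$ crosses $D^j$, lies in it, and has all its times at least $t_j$. This is so for $j=J$. By the preceding paragraph all its times exceed $t_{j+1}$. So $\|h\|\le m^{-j-2}/4$ on it, and by $(*)$ it crosses $D^{j+1}$. By induction $\xi$ contains a point whose time is at least $t_{j^*}>T$, a contradiction. □

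## 5. Obstructions to Convergence

Throughout this section $K$ has interior points and is normalized as in Section 2. Let $\mathcal F$ be the class of $C^\infty$ functions whose norm and Lipschitz constant on $K$ are at most 1. Corollary 3.2.2 applies to all of them. We build a member of $\mathcal F$ while an algorithm runs, keeping the possible solutions in a connected set. The relation between fixed points and shrinking connected sets is the subject of [2]. Here we must also cope with exact values.

Fix $a_0\in\operatorname{int}K$. A *position* consists of the following data:

(i) a compact connected set $\Gamma$ of measure zero and a point $a\in\Gamma$;

(ii) a radius $r>0$ such that the closed $r$-neighborhood $V$ of $\Gamma$ lies in $\operatorname{int}K$ and contains no point evaluated so far;

(iii) a smooth map $G:R^n\to R^n$ whose only zero is $a$, with $G(x)=a_0-x$ on $\partial K$;

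(iv) a smooth function $\sigma\ge0$ whose zero set is $V$.

Evaluations are answered by $\sigma G$. Recall that every closed set is the zero set of a nonnegative smooth function. We start from $\Gamma=\{a_0\}$ and $G(x)=a_0-x$, with $\sigma$ so small that the norm and Lipschitz constant of $\sigma G$ on $K$ are at most $\frac12$.

Let $V^\circ$ be the open $r$-neighborhood of $\Gamma$, which is connected. In a *move* we choose any $\Gamma'\subset V^\circ$ and $a'$ as in (i), and $r'\le r/2$ with $V'\subset V^\circ$. We put $G'=G\circ\psi$, where $\psi$ is a diffeomorphism supported in $V^\circ$ with $\psi(a')=a$. We put $\sigma'=\sigma+\rho$, where $\rho\ge0$ is smooth and vanishes exactly on $V'$ and at the points already evaluated. This is a new position, and

$$\sigma'G'-\sigma G=\rho G'.$$

Earlier answers are thus preserved. At the $j$-th move we scale $\rho$ so that $\rho G'$ and its derivatives up to order $j$ have norm at most $2^{-j-1}$ on the ball $\|x\|\le j$.

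A *small move* translates $\Gamma$ and $a$ by a small vector $y$, with $\psi$ supported in a small ball about $a$. Before answering a request at a point $u$, we make a small move with $u\notin V'$. This is possible with arbitrarily small $y$, because $u-\Gamma$ has measure zero. We also make a small move after each output.

LEMMA 5.1. For any infinite sequence of moves, the functions $\sigma G$ converge to some $f\in\mathcal F$ which agrees with all answers. For each position in the sequence and each $x\in K\setminus V$, the vector $f(x)$ is a positive multiple of $G(x)$, and

$$\operatorname{err}(x)\ge\sigma(x)\|G(x)\|>0.$$

Proof. The scaling of $\rho$ gives the first statement. Outside $V$ later moves leave $G$ unchanged and do not decrease $\sigma$. Finally $\operatorname{err}(x)=\|f(x)\|$ on all of $K$, since on $\partial K$ the vector $f(x)$ is a positive multiple of $a_0-x$. □

To *wait* is to make only small moves. Their total translation, and the neighborhood of $a$ containing their supports, can be made as small as we like. If we wait forever, Lemma 5.1 yields a function in $\mathcal F$ whose stationary points lie in a slight translate of $\Gamma$. Any output which the algorithm must eventually make for that function is therefore made after a finite wait.

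THEOREM 5.2. Consider a deterministic algorithm as in Section 4.

(1) Let $n\ge3$. Suppose that for each $f\in\mathcal F$ it outputs points $x_k\in K$ whose cluster points are stationary. Then for some $f\in\mathcal F$ we have $\operatorname{Var}_q(x)=\infty$ for all $1\le q<n-1$.

(2) Suppose that for each $f\in\mathcal F$ it outputs points $x_k\in K$, and that there are finite sets $E_k$ of evaluated points with
$$\operatorname{diam}(E_k\cup\{x_k\})\to0,\qquad\operatorname{conv}f(E_k)\cap N(x_k)\ne\emptyset.$$
Then for some $f\in\mathcal F$ the sequence $x_k$ does not converge.

(3) Let $\varepsilon_k\to0$ be given. Suppose that for each $f\in\mathcal F$ it generates a nondescending path with $\operatorname{err}(x(t))\le\varepsilon_{\lfloor t\rfloor}$. Then for some $f\in\mathcal F$ the curve $x(t)$ does not converge.

Proof. In each case we play infinitely many finite rounds and take the limit function of Lemma 5.1.

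(1). In round $i$ choose a cube of some side $b$ in $V^\circ$. Move to a grid graph in this cube with $m^n$ vertices and spacing $\delta=b/m$, where $m$ is chosen below. Keep the total translation in the round below $\delta/4$, and measure distances to the untranslated graph.

If fewer than $m^{n-1}/(2n)$ vertices are deleted, a component with more than $m^n/2$ vertices remains. To see this, join each ordered pair of vertices by changing the coordinates one after another. A vertex lies on at most $nm^{n+1}$ of these $m^{2n}$ routes. More than half of the pairs thus stay connected, which requires such a component. These large components are nested as deletions proceed.

Wait for an output within $\delta/2$ of the present large component, and record it. Delete the at most $5^n$ vertices within $2\delta$ of it, together with their edges. Move to the new large component, translated as the old one was, and repeat. All remaining edges are farther than $3\delta/2$ from the recorded output. Successive recorded outputs are therefore more than $\delta$ apart.

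For large $m$ we obtain at least $c\,m^{n-1}$ such jumps, where $c>0$ depends only on $n$. With $q_i=n-1-1/i$, the sum of their $q_i$-th powers is at least $c\,b^{q_i}m^{1/i}$. Choose $m$ so that this exceeds $i$. As $\operatorname{diam}K\le1$, the same lower bound holds for each $q\le q_i$. Letting $i\to\infty$ proves (1).

(2). Cluster points of $x_k$ are stationary, because $f$ is continuous and $N$ has a closed graph. Move to a segment $\Gamma$ of some length $10\delta$, with $a$ at one end. Keep the total translation over all rounds below $\delta$.

In a round we wait, with all supports within $\delta$ of the point $a$ at the start of the round. Let $G$ be the map at that time. We claim that an output within $2\delta$ of $a$ appears. Otherwise we wait forever, and the outputs have a cluster point $\bar x$ with $\|\bar x-a\|\ge2\delta$. It is stationary for the limit function $f$, and so lies in $\operatorname{int}K$. At each evaluated point $u$ near $\bar x$, the vector $f(u)$ is a positive multiple of $G(u)$, so $f(u)\cdot G(\bar x)>0$. Hence for some $k$ we have $0\notin\operatorname{conv}f(E_k)$ and $N(x_k)=\{0\}$, a contradiction.

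When the output has appeared, move $a$ to the other end of the segment and begin the next round. The outputs come within $3\delta$ of each end of the original segment infinitely often, so they do not converge.

(3). Each round starts with a segment $\Gamma$ of length at least $\lambda$, where $\lambda>0$ is the length of the first segment. Let $w\ne0$ be a small vector orthogonal to $\Gamma$. For $i=0,\ldots,4$ let $u_i$ be $iw$ plus an end of $\Gamma$, the two ends being used alternately. The polygon $u_0u_1u_2u_3u_4$ is a simple arc in $V^\circ$, and its edges have length at least $\lambda$.

Let $U_1,\ldots,U_4$ be the closed $\delta$-neighborhoods of its edges. Take $\delta$ so small that $U_i\cap U_j=\emptyset$ for $|i-j|\ge2$ and that $U_i\cap U_{i+1}$ lies within $\lambda/4$ of $u_i$. Move to the polygon with $r'<\delta$, and keep the total translation in the round below $\delta/2$.

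By Lemma 5.1 and compactness, the error of the limit function outside $\bigcup_iU_i$ is at least some $c>0$ which does not depend on later moves. Choose an integer $k$, later than all times used in earlier rounds, with $\varepsilon_j<c$ for $j\ge k$. Then $x(t)\in\bigcup_iU_i$ for all $t\ge k$. Wait until $x(k)$ is output. By symmetry we may suppose that $x(k)\in U_1\cup U_2$.

Now move to the translated fourth edge, and wait until the path is in $U_4$ at a time after $k$. On its way the path must meet both $U_2\cap U_3$ and $U_3\cap U_4$, by connectedness. These sets are at least $\lambda/2$ apart. The remaining edge serves as the segment of the next round. Thus the path oscillates by at least $\lambda/2$ at arbitrarily late times. □

Statement (2) applies to the algorithm of [6], with degeneracy resolved lexicographically. Take for $x_k$ the projection on $K$ of the first point of its path at level $k$, and for $E_k$ the projected vertices of a simplex containing that point. Hence no triangulation with mesh tending to zero, even one chosen adaptively, makes that path converge for all $f\in\mathcal F$. The path of Corollary 3.2.2 converges for every $f$ in this class.

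## References

[1] I. Attias, Y. Dagan, C. Daskalakis, R. Yao and M. Zampetakis, *Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method*, arXiv:2501.10884, version of November 2026.

[2] V. Brattka, S. Le Roux, J. S. Miller and A. Pauly, *Connected choice and the Brouwer fixed point theorem*, J. Math. Logic 19 (2019); arXiv:1206.4809.

[3] A. R. Butz, *Convergence with Hilbert's space filling curve*, J. Comput. System Sci. 3 (1969) 128-146.

[4] A. R. Butz, *Solutions of nonlinear equations with space filling curves*, J. Math. Anal. Appl. 37 (1972) 351-383.

[5] X. Chen and X. Deng, *Matching algorithmic bounds for finding a Brouwer fixed point*, J. ACM 55 (2008), Article 13.

[6] Y. Dai and Y. Yamamoto, *A continuous deformation algorithm and its practical implementation for stationary point problems*, Discussion Paper No. 451, Institute of Socio-Economic Planning, University of Tsukuba, 1990.

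[7] B. C. Eaves, *Homotopies for computation of fixed points*, Math. Programming 3 (1972) 1-22.

[8] B. C. Eaves and R. Saigal, *Homotopies for computation of fixed points on unbounded regions*, Math. Programming 3 (1972) 225-237.

[9] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989) 379-416.

[10] M. W. Hirsch, *Differential Topology*, Springer-Verlag, New York, 1976.

[11] R. B. Kearfott, *An efficient degree-computation method for a generalized method of bisection*, Numer. Math. 32 (1979) 109-127.

[12] S. Kinoshita, *On essential components of the set of fixed points*, Osaka Math. J. 4 (1952) 19-22.

[13] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res. 17 (1992) 691-714.

[14] R. Saigal, *On the convergence rate of algorithms for solving equations that are based on methods of complementary pivoting*, Math. Oper. Res. 2 (1977) 108-124.

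[15] H. Sun, *A path-following framework on fiber bundle for variational inequalities*, arXiv:2606.00778, 2026.

[16] A. J. J. Talman and Y. Yamamoto, *A simplicial algorithm for stationary point problems on polytopes*, Math. Oper. Res. 14 (1989) 383-399.
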